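\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\makeatletter
\renewcommand{\@seccntformat}[1]{\csname the#1\endcsname.\enspace}
\makeatother
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{\noindent{\bf Proof.} }

\begin{document}
\begin{center}
{\bf Minimax prediction risk and topological dimension:\\ from mean-mixtures of normal distributions to arbitrary continuous models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Abstract}
\end{center}
{\small
We consider the prediction of $m$ observations from $n$ others under Kullback-Leibler loss, in a model which is only assumed to be continuous in total variation. Suppose that a parameter with values in a Hilbert space can be estimated with root mean squared error $\sigma$, and cannot be approximated within $\rho$ by a continuous map into a polyhedron of dimension less than $d$. We prove that the minimax risk is at least
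$\frac d2\log(1+\frac mn)-24\,d\,\frac mn(1+\frac mn)\frac{\sigma}{\rho}$.
The leading term is the exact risk of the $d$-variate normal location model. No invariance, smoothness or large sample approximation is involved, and the ambient dimension does not appear. The remainder vanishes for mean and mean-variance mixtures of normal distributions, even when the skewness varies with the location or the covariance is unknown. For every compact, identifiable, continuous model, the one-step risk is at least $d/(2n)-O(n^{-3/2})$, with $d$ the covering dimension. Read in the other direction, the inequality shows that every triangulation of the $d$-dimensional torus has at least $2^{d/2}$ vertices.
}

\section{Introduction}

This paper is about how small the minimax risk of a predictive density problem can be. For mean-mixtures of normal (MMN) distributions with unknown location, Bhagwat and Marchand \cite{bm} express the minimax Kullback-Leibler (KL) risk as that of a normal model plus a difference of entropies. Their skew-normal evaluations all fall slightly above the normal value, and they name mean-variance mixtures and unknown covariance structures as the next cases of interest. One is led to ask whether any model with $d$ free parameters can be easier to predict than the normal location model, for which the minimax risk of predicting $m$ observations from $n$ is $\frac d2\log(1+\frac mn)$. For a location family and $n=m=1$, the minimax risk is the entropy of $Y-X$ minus that of $Y$ (\cite{lb,bm}), and the entropy power inequality \cite{stam} gives a negative answer. As soon as the skewness or the dispersion varies with the location, there is neither a best equivariant density nor a formula for the risk.

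The principle that each parameter costs $1/(2n)$ has a long history. For smooth models it has been established asymptotically, both for cumulative risk (e.g., \cite{rissanen,cb,tb}) and for one-step risk (e.g., \cite{aslan,vf}). Without smoothness, metric entropy gives the growth of the cumulative risk \cite{ho} and minimax rates up to constants \cite{yb}. Exact results at a fixed sample size rely mostly on invariance \cite{lb}. We know of no published lower bound which has the sharp constant, holds at every sample size, and applies to general models.

We provide such a bound here. The number of parameters is measured topologically, at a scale $\rho$ which is large compared with the estimation error $\sigma$. With $d$ the dimension at that scale (Definition \ref{defdim}), Theorem \ref{main} states that the minimax risk satisfies
\begin{equation}\label{bound}
R_{n,m}\;\geq\;\frac d2\,\log\Big(1+\frac mn\Big)\;-\;24\,d\;\frac mn\Big(1+\frac mn\Big)\,\frac{\sigma}{\rho}\,.
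\end{equation}
The parameter space may be any compact metric space, and the parameter being estimated may be infinite dimensional. Thus a model which can be predicted well admits a continuous, approximate, low dimensional parametrization. Since the models may be quite irregular, (\ref{bound}) also has purely topological consequences. The $d$-torus can be triangulated with $2^{d+1}-1$ vertices \cite{kl}, a number conjectured to be minimal \cite{lutz}, while the classical lower bound is quadratic in $d$ \cite{am}. We obtain the lower bound $2^{d/2}$, which to our knowledge is the first exponential one.

The proof adds Gaussian measurements to each observation and controls their effect with Hoeffding's variance inequality \cite{hoeffding}. This combination comes from work on the monotonicity of entropy \cite{abbn,mb,tv}, and the variance inequality was applied to Pitman estimators in \cite{kybm}. It requires a Bayes estimator which is nearly unbiased, and without invariance there is no reason to have one. We therefore let the measured quantity evolve so that it stays nearly harmonic for Eaton's Markov kernel \cite{eaton}, in the spirit of the resolvent method of \cite{kv}. For a given prior, this evolution may collapse the parameter space. A fixed point argument, which is where the dimension enters, produces a prior for which it does not.

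The paper is organized as follows. Section 2 presents the models, the notion of dimension, and some known identities. Section 3 contains the Bayesian analysis of the augmented model for a fixed prior. Section 4 gives the main result, Theorem \ref{main}, with its consequences for unbounded, compact and restricted parameter spaces. Section 5 illustrates the findings with mixtures of normal distributions and with triangulations. The construction of the evolution is deferred to the Appendix.

\section{Preliminary results and definitions}

We write $|\cdot|$ for Euclidean and Hilbert norms, and $I(\cdot\,;\cdot\,|\,\cdot)$ for conditional mutual information. Logarithms are natural.

\subsection{The model and the prediction problem}

\begin{definition}
A continuous model is a family of densities $p(\cdot|\theta)$ with respect to a $\sigma$-finite measure on a standard Borel space, indexed by a metric space $\Theta$, such that $\theta\mapsto p(\cdot|\theta)$ is continuous in $L^1$.
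\end{definition}

Fix integers $n,m\geq1$ and set
\[
N=n+m,\qquad \lambda=m/n,\qquad r=N/n=1+\lambda .
\]
Given $\theta$, let $X_1,\ldots,X_N$ be independent with density $p(\cdot|\theta)$. We observe $X=(X_1,\ldots,X_n)$, with density $p_n(\cdot|\theta)$, and estimate the density $p_m(\cdot|\theta)$ of $Y=(X_{n+1},\ldots,X_N)$. The minimax KL risk is
\[
R_{n,m}=\inf_{\hat q}\,\sup_{\theta\in\Theta}\;\E_\theta\log\frac{p_m(Y|\theta)}{\hat q(Y;X)}\,.
\]
It does not increase when $\Theta$ is reduced. Under a finitely supported prior, the Bayes predictive density is the conditional density of $Y$ given $X$ \cite{aitchison}. Its Bayes risk is
\begin{equation}\label{bayes}
I(\theta;Y|X)\leq R_{n,m}.
\end{equation}

\begin{lemma}\label{capacity}
For a continuous model with $\Theta$ compact and $R_{n,m}<\infty$, there is a constant $C_0$ such that $I(\theta;X)\leq C_0$ for all finitely supported priors.
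\end{lemma}
\pf Let $\hat q$ have risk at most $b\in(0,\infty)$. Choose $\theta_1,\ldots,\theta_k$ such that each $p_n(\cdot|\theta)$ is within total variation distance $1/4$ of some $p_n(\cdot|\theta_j)$, and let $\bar q=k^{-1}\sum_j\E_{\theta_j}\hat q(\cdot;X)$. The set $A$ of those $x$ for which the loss of $\hat q(\cdot;x)$ at $\theta$ is at most $2b$ has probability at least $1/2$ under $\theta$, hence at least $1/4$ under $\theta_j$. Therefore $\bar q\geq(4k)^{-1}\E_{\theta_j}\{\hat q(\cdot;X)\,|\,X\in A\}$. By convexity, the loss of $\bar q$ is at most $2b+\log(4k)$ for every $\theta$. This bounds $I(\theta;Y)$, and $I(\theta;X)\leq nI(\theta;X_1)\leq nI(\theta;Y)$. \qed

\subsection{Dimension at a given scale}

The following is the dimension associated with Alexandrov's widths.

\begin{definition}\label{defdim}
Let $u$ be a continuous map from a compact metric space $\Theta$ to a separable real Hilbert space $H$, and let $\rho>0$. Then $\dim_\rho(u)$ is the least $k$ for which there is a continuous $v:\Theta\to H$, with $\sup|v-u|\leq\rho$, whose image lies in a finite union of simplices of dimension at most $k$.
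\end{definition}

Part {\bf (b)} below is a version of the classical comparison between topological and metric dimension; see \cite{lw,lt} for related uses.

\begin{lemma}\label{dimension}
\begin{enumerate}
\item[{\bf (a)}] If $u$ is a homeomorphism of $\Theta$ onto $[-L,L]^d\subset\R^d$ and $\rho<L$, then $\dim_\rho(u)=d$.
\item[{\bf (b)}] Let $H=\R^D$, $1\leq d\leq\dim_\rho(u)$ and $0<\rho'<\rho$. There is a $c_0>0$ such that, for every $\epsilon>0$ and every continuous $v$ with $\sup|v-u|\leq\rho'$, at least $c_0\epsilon^{-d}$ balls of radius $\epsilon$ are needed to cover $v(\Theta)$.
\end{enumerate}
\end{lemma}
\pf {\bf (a)} Identify $\Theta$ with the cube. If $\sup|v(x)-x|\leq\rho$ and $|z|\leq L-\rho$, then $x\mapsto z+x-v(x)$ maps the cube into itself. By Brouwer's theorem, $v$ takes the value $z$. So the image of $v$ has interior points.

{\bf (b)} Let $\ell=(\rho-\rho')/\sqrt D$. For $z\in[0,\ell]^D$, let $S_z$ be the closed set of points $x$ such that $x_i\in z_i+\ell\mathbb Z$ for at least $d$ indices $i$. For uniformly distributed $z$, a given ball of radius $\epsilon$ meets $S_z$ with probability at most $\binom Dd(2\epsilon/\ell)^d=:\epsilon^d/c_0$. If fewer than $c_0\epsilon^{-d}$ balls cover $v(\Theta)$, some $S_z$ therefore misses $v(\Theta)$. By compactness, there is an $\eta\in(0,\ell/2)$ such that each point of $v(\Theta)$ has at most $d-1$ coordinates within $\eta$ of the corresponding $z_i+\ell\mathbb Z$.

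Let $g_i:\R\to\R$ round to the nearest point of $z_i+\ell(\mathbb Z+\frac12)$, except within $\eta$ of $z_i+\ell\mathbb Z$, where it is interpolated linearly. The map $(g_i(v_i))_{i\leq D}$ is continuous, is within $\rho$ of $u$, and takes its values in finitely many cubes of dimension $d-1$. This contradicts $\dim_\rho(u)\geq d$. \qed

\subsection{Information and quadratic risk}

We will use three known results. Part {\bf (a)} is due to Duncan \cite{duncan} and to Guo, Shamai and Verd\'u \cite{gsv}, and part {\bf (b)} to Hoeffding \cite{hoeffding}. Part {\bf (c)} is Gebelein's inequality, which follows from an expansion in Hermite polynomials.

\begin{lemma}\label{known}
\begin{enumerate}
\item[{\bf (a)}] Let $\theta$ take finitely many values, let $\varphi_t(\theta)\in\R^D$ be continuous in $t\geq0$, and let $W$ be an independent standard Brownian motion in $\R^D$. Set
\begin{equation}\label{Gs}
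G^s(t)=\sqrt s\int_0^t\varphi_v(\theta)\,dv+W(t).
\end{equation}
Let $e_{s,t}(f)$ be the Bayes quadratic risk for estimating $f(\theta)$ from the path $G^s[0,t]$. Then
\[
I(\theta;G^s[0,t])=\frac s2\int_0^te_{s,v}(\varphi_v)\,dv,\qquad
\frac{\partial}{\partial s}I(\theta;G^s[0,t])=\frac12\int_0^te_{s,t}(\varphi_v)\,dv .
\]
\item[{\bf (b)}] The variance of a $U$-statistic of order $n$, based on $N$ i.i.d.\ variables, is at most $n/N$ times the variance of its symmetric kernel.
\item[{\bf (c)}] If $Z,Z'$ are i.i.d.\ centred normal vectors and $s\geq1$, then
\[
\operatorname{Var}\,\E\big\{g\big(s^{-1/2}Z+(1-1/s)^{1/2}Z'\big)\,\big|\,Z\big\}\leq s^{-1}\operatorname{Var}g(Z).
\]
\end{enumerate}
\end{lemma}

\section{Bayes analysis of an augmented model}

In this section, $\Theta_0\subset\Theta$ is finite and $\pi$ is a prior on $\Theta_0$ which charges every point. For $f,g:\Theta_0\to\R^D$, and more generally for random vectors, we write $\langle f,g\rangle=\E f^\top g$ and $\|f\|^2=\langle f,f\rangle$. A quadratic form and its symmetric bilinear form are denoted by the same letter.

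\subsection{Posterior and predictive risks}

Let $\varphi_t:\Theta_0\to\R^D$, $t\geq 0$, be a continuous non-random path of functions, which we call the signal. Its running average is
\[
\psi_t=\frac1t\int_0^t\varphi_v\,dv,\qquad \psi_0=\varphi_0 .
\]
The $i$th augmented observation at time $t$ is $(X_i,G_i[0,t])$, where $G_i(t)=n^{-1/2}\int_0^t\varphi_v(\theta)\,dv+W_i(t)$ and the $W_i$ are independent standard Brownian motions, independent of $(\theta,X,Y)$. The normalized sum of $G_1,\ldots,G_j$ is sufficient for these $j$ processes, and is of the form (\ref{Gs}) with $s=j/n$.

We consider three Bayes quadratic risks for estimating $f(\theta)$ at time $t$:
\begin{itemize}
\item $M_t(f)$, based on the first $n$ augmented observations;
\item $\bar M_t(f)$, based on all $N$ augmented observations;
\item $M^s_t(f)$, based on $X$ and $G^s[0,t]$, for $1\leq s\leq r$.
\end{itemize}
These are nonnegative quadratic forms in $f$, nonincreasing in $t$, with $M_t=M_t^1\geq M^s_t\geq\bar M_t$. With $\hat f$ the posterior mean which attains $M_t(f)$, set
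\[
K_tf(\theta)=\E(\hat f\,|\,\theta),\qquad L_tf=f-K_tf,\qquad \beta_tf=f(\theta)-\E(\hat f\,|\,\theta,X).
\]
Up to sign, $L_tf$ is the bias of $\hat f$ and $\beta_tf$ is its bias given $X$. The Markov kernel $K_t$ is Eaton's kernel. Since $\langle K_tf,g\rangle=\langle\hat f,\hat g\rangle$, the operator $L_t$ is self-adjoint with spectrum in $[0,1]$, and $M_t(f,g)=\langle L_tf,g\rangle$.

Finally, let $J(t)$ be the Bayes KL risk for predicting the last $m$ augmented observations from the first $n$, so that $J(0)=I(\theta;Y|X)$. Set
\[
F(s,t)=I(\theta;G^s[0,t]\,|\,X),\qquad B(t)=\int_0^t\|L_v\varphi_v\|^2\,dv .
\]

\begin{lemma}\label{forms}
For $1\leq s\leq r$ and $t>0$, we have the following.
\begin{enumerate}
\item[{\bf (a)}] The quadratic forms
\begin{align*}
Q_t(f)&=M_t(f)+\lambda\|L_tf\|^2-r\bar M_t(f),\\
Q^s_t(f)&=M_t(f)+(s-1)\|\beta_tf\|^2-sM^s_t(f)
\end{align*}
take their values in $[0,rM_t(f)]$.
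\item[{\bf (b)}] $2J(t)+\int_0^tQ_v(\varphi_v)\,dv=2J(0)+\lambda B(t)$.
\item[{\bf (c)}] $2J(t)\geq t\int_1^rM^s_t(\psi_t)\,ds\geq\lambda t\,\bar M_t(\psi_t)$.
\item[{\bf (d)}] Both $\int_0^t\|\beta_v\varphi_v\|^2dv$ and $\lambda^{-1}\int_0^tQ^s_v(\varphi_v)\,dv$ are at most $B(t)+2I(\theta;X)$.
\end{enumerate}
\end{lemma}
\pf {\bf (a)} The upper bounds hold because $\|L_tf\|^2\leq\|\beta_tf\|^2\leq M_t(f)$. Now average $\hat f$ over all subsamples of size $n$ of the $N$ augmented observations. The bias is unchanged. By Lemma \ref{known}(b), applied given $\theta$,
\[
\bar M_t(f)\leq\|L_tf\|^2+r^{-1}\{M_t(f)-\|L_tf\|^2\},
\]
that is, $Q_t(f)\geq0$.

Next, realize $G^1$ as $s^{-1/2}G^s+(1-1/s)^{1/2}W'$, with $W'$ an independent Brownian motion. The estimator $\hat f$ depends on $X$ and on the finitely many statistics $\int_0^t\varphi_v(\theta')^\top dG^1(v)$, $\theta'\in\Theta_0$. Averaging it over $W'$ gives an estimator based on $(X,G^s)$ with the same mean given $(\theta,X)$. By Lemma \ref{known}(c), applied given $(\theta,X)$, we get $M^s_t(f)\leq\|\beta_tf\|^2+s^{-1}\{M_t(f)-\|\beta_tf\|^2\}$, that is, $Q_t^s(f)\geq0$.

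{\bf (b)} The risk $J(t)$ is the information about $\theta$ in $N$ augmented observations minus that in $n$ of them. Apply the first identity of Lemma \ref{known}(a) given $(X,Y)$, and then given $X$. This yields $2J(t)-2J(0)=\int_0^t\{r\bar M_v(\varphi_v)-M_v(\varphi_v)\}\,dv$, as claimed.

{\bf (c)} Discarding $Y$ shows that $J(t)\geq F(r,t)-F(1,t)$. By the second identity of Lemma \ref{known}(a) and convexity, $2\,\partial_sF(s,t)=\int_0^tM^s_t(\varphi_v)\,dv\geq tM^s_t(\psi_t)$. Integrate over $s$ and use $M_t^s\geq\bar M_t$.

{\bf (d)} Take $f=\varphi_v$, and let $\hat f_0=\E(f\,|\,G^1[0,v])$. Since $\E(\hat f_0|\theta,X)=\E(\hat f_0|\theta)$,
\[
\|\beta_vf\|^2-\|L_vf\|^2=\big\|\E(\hat f-\hat f_0|\theta,X)-\E(\hat f-\hat f_0|\theta)\big\|^2\leq\|\hat f-\hat f_0\|^2=e_{1,v}(f)-M_v(f).
\]
The right-hand side integrates to $2I(\theta;G^1[0,t])-2F(1,t)\leq2I(\theta;X)$, which gives the first bound. The second follows from
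\[
\int_0^tQ^s_v(\varphi_v)\,dv=2F(1,t)-2F(s,t)+(s-1)\int_0^t\|\beta_v\varphi_v\|^2dv
\]
and $F(1,t)\leq F(s,t)$. \qed

\subsection{A nearly unbiased signal}

By Lemma \ref{forms}(b), augmentation can raise the predictive risk only through the bias. To keep the bias small, we fix $u:\Theta_0\to\R^D$ and $c>0$, put $\kappa_t=c/\sqrt t$, and require that
\begin{equation}\label{flow}
\varphi_0=u,\qquad \varphi_t+\kappa_t^{-1}L_t\varphi_t=\psi_t\quad(t>0).
\end{equation}
In other words, $\varphi_t$ minimizes $M_t(f)+\kappa_t\|f-\psi_t\|^2$. This is an evolution equation, since $L_t$ and $\psi_t$ depend on the past of the signal. For a constant $U>0$ with $U\geq\max|u|$, let
\begin{equation}\label{delta}
\delta(\theta,\theta')=|u(\theta)-u(\theta')|+U\int|p_n(\cdot|\theta)-p_n(\cdot|\theta')| .
\end{equation}
The next lemma is proved in the Appendix.

\begin{lemma}\label{existence}
For each $\pi$, equation (\ref{flow}) has a continuous solution on $[0,\infty)$ such that $\psi_t$ and $L_t$ are absolutely continuous on bounded intervals. For each $T$, the function $\psi_T$ depends continuously on $\pi$, and
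\[
|\psi_T(\theta)-\psi_T(\theta')|\leq2e^{U^2T}\delta(\theta,\theta'),\qquad\theta,\theta'\in\Theta_0 .
\]
\end{lemma}

We now bound the total bias, and the distance travelled by $\psi_t$, uniformly in time and independently of $D$.

\begin{lemma}\label{apriori}
Let $d,\rho,\sigma>0$ be such that
\[
M_0(u)\leq\sigma^2,\qquad 2J(0)\leq\lambda d,\qquad y:=24\,r\sigma/\rho\leq3/4,
\]
and take $c=4\sqrt d/\rho$ in (\ref{flow}). Then, for all $T>0$,
\[
B(T)\leq yd,\qquad\|\psi_T-u\|^2\leq y\rho^2,\qquad M_T(\psi_T)\leq\min(\sigma^2,\,36\,r^2d/T).
\]
\end{lemma}
\pf Write $\alpha(t)=M_t(\psi_t)$, $h(t)=M_t(\varphi_t,\psi_t)$ and $q(t)=Q_t(\varphi_t)$. On the eigenspace of $L_t$ with eigenvalue $x$, we have $\varphi_t=\kappa_t(\kappa_t+x)^{-1}\psi_t$. Since $x\geq 0$ and $(\kappa_t+x)^2\geq4\kappa_tx$,
\begin{equation}\label{spectral}
M_t(\varphi_t)\leq h\leq\alpha,\qquad\|L_t\varphi_t\|^2\leq\kappa_t\alpha/4 .
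\end{equation}
Moreover, $\psi_t'=(\varphi_t-\psi_t)/t=-L_t\varphi_t/(t\kappa_t)$. As $M_t$ is nonincreasing, we have almost everywhere
\begin{equation}\label{alpha}
\alpha'\leq2M_t(\psi_t,\psi_t')=2(h-\alpha)/t\leq0 .
\end{equation}
In particular, $\alpha\leq\sigma^2$.

Put $\nu=2J(0)/\lambda+B(T)$. Parts (b) and (c) of Lemma \ref{forms} give
\[
\int_0^Tq\leq\lambda\nu,\qquad\bar M_t(\psi_t)\leq\nu/t\quad(0<t\leq T).
\]
Consider the form $M^+_t=Q_t+r\bar M_t$, whose operator is $L_t+\lambda L_t^2$, and let $h^+=M^+_t(\varphi_t,\psi_t)$. The same spectral representation shows that $h\leq h^+$ and that $r\bar M_t(\varphi_t)\leq M_t^+(\varphi_t)\leq h^+$. The Cauchy-Schwarz inequality, applied to $Q_t$ and to $r\bar M_t$, gives
\[
h^+\leq\sqrt{q\,r\alpha}+\sqrt{h^+\,r\nu/t}\,,\qquad\hbox{whence}\qquad h\leq h^+\leq2\sqrt{rq\alpha}+r\nu/t .
\]
By (\ref{alpha}), the function $A=t^2\alpha$ satisfies $A'\leq2th\leq4\sqrt{rqA}+2r\nu$. With $A^*(t)=\max_{[0,t]}A$ and $\int_0^t\sqrt q\leq\sqrt{\lambda\nu t}$, we obtain
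\[
A^*(t)\leq4\sqrt{r\lambda\nu tA^*(t)}+2r\nu t\leq\tfrac12A^*(t)+(8\lambda+2)\,r\nu t .
\]
Therefore
\begin{equation}\label{decay}
\alpha(t)\leq\min(\sigma^2,\,16\,r^2\nu/t),\qquad 0<t\leq T.
\end{equation}

We insert (\ref{decay}) in (\ref{spectral}), and split the integrals at $t=16r^2\nu/\sigma^2$:
\begin{align*}
B(T)&\leq\frac c4\int_0^T\alpha(t)\,t^{-1/2}dt\leq4rc\sigma\sqrt\nu=\frac{2y}3\sqrt{d\nu}\,,\\
\|\psi_T-u\|^2&\leq\Big(\frac1{2\sqrt c}\int_0^T\sqrt{\alpha(t)}\;t^{-3/4}dt\Big)^2\leq\frac{64\,r\sigma\sqrt\nu}{c}=\frac{2y}3\,\rho^2\sqrt{\nu/d}\,.
\end{align*}
The first line implies $\nu\leq d+\frac12\sqrt{d\nu}$, so that $\sqrt\nu\leq\frac32\sqrt d$. The three assertions follow. \qed

\subsection{Predictive risk and the growth of information}

The next result bounds the Bayes risk of the original problem from below by the rate at which the signal reveals $\theta$.

\begin{lemma}\label{growth}
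In the setting of Lemma \ref{apriori}, suppose that $I(\theta;X)\leq C_0$. Let $Z\sim N_D(0,I_D)$ be independent of $\theta$. Then, for $T\geq e$,
\[
\Big\{J(0)+\frac{\lambda yd}2\Big\}\log T\;\geq\;(\log r)\;I\big(\theta;\sqrt T\,\psi_T(\theta)+Z\big)-C_1\sqrt{\log T},
\]
where $C_1$ depends only on $r,d,\sigma$ and $C_0$.
\end{lemma}
\pf Fix $s\in[1,r]$, and write $b(t)=\|\beta_t\varphi_t\|$ and $q_s(t)=Q^s_t(\varphi_t)$. Since $M^s_t(\psi_t-\varphi_t)\geq0$,
\begin{align*}
sM^s_t(\psi_t)&\geq2sM^s_t(\varphi_t,\psi_t)-sM^s_t(\varphi_t)\\
&=2h-M_t(\varphi_t)+(s-1)\{2\langle\beta_t\varphi_t,\beta_t\psi_t\rangle-b^2\}-2Q^s_t(\varphi_t,\psi_t)+q_s\\
&\geq M_t(\varphi_t)-\lambda b^2-2\{\lambda b+\sqrt{rq_s}\}\sqrt\alpha .
\end{align*}
The last step uses (\ref{spectral}), the Cauchy-Schwarz inequality, $\|\beta_t\psi_t\|^2\leq\alpha$, and $Q_t^s(\psi_t)\leq r\alpha$.

We integrate over $[1,T]$. By Lemmas \ref{forms}(d) and \ref{apriori}, the integrals of $b^2$ and $q_s/\lambda$ are at most $d+2C_0$, and that of $\alpha$ is at most $36r^2d\log T$. By Lemma \ref{known}(a) and $M_t(\varphi_t)\leq\sigma^2$, the integral of $M_t(\varphi_t)$ is at least $2F(1,T)-\sigma^2$. Hence
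\[
s\int_1^TM^s_t(\psi_t)\,dt\geq2F(1,T)-C\sqrt{\log T},
\]
with $C$ depending only on $r,d,\sigma,C_0$. Dividing by $s$, integrating over $[1,r]$ and using Lemma \ref{forms}(c), we obtain
\[
\int_1^T\frac{2J(t)}t\,dt\geq(\log r)\big\{2F(1,T)-C\sqrt{\log T}\big\}.
\]
On the left, $2J(t)\leq2J(0)+\lambda yd$ by Lemmas \ref{forms}(b) and \ref{apriori}. On the right, $F(1,T)\geq I(\theta;G^1(T))-C_0$, and $G^1(T)/\sqrt T$ is of the form $\sqrt T\psi_T(\theta)+Z$. \qed

\section{Minimax lower bounds}

\subsection{The main inequality}

It remains to find a prior for which $\psi_T(\theta)$ is spread over a $d$-dimensional set. The difficulty is that $\psi_T$ itself depends on the prior.

\begin{theorem}\label{main}
Consider a continuous model with $\Theta$ compact, and a continuous map $u$ from $\Theta$ to a separable real Hilbert space. Suppose that some estimator $\hat u(X)$ satisfies $\E_\theta|\hat u(X)-u(\theta)|^2\leq\sigma^2$ for all $\theta$. Then, for every $\rho>0$ and every integer $d$ with $1\leq d\leq\dim_\rho(u)$,
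\[
R_{n,m}\;\geq\;\frac d2\,\log\Big(1+\frac mn\Big)\;-\;24\,d\;\frac mn\Big(1+\frac mn\Big)\,\frac{\sigma}{\rho}\,.
\]
\end{theorem}
\pf {\bf (i) Reductions.} As $u(\Theta)$ is compact, for each $\epsilon\in(0,\rho)$ there is an orthogonal projection $P$ of finite rank with $\sup|Pu-u|\leq\epsilon$. Then $\dim_{\rho-\epsilon}(Pu)\geq d$, and $P\hat u$ estimates $Pu$ with risk at most $\sigma^2$. Since $\epsilon$ is arbitrary, it suffices to treat $u:\Theta\to\R^D$.

We may take $\sigma>0$. With $y=24r\sigma/\rho$, the claim reads $R_{n,m}\geq\frac d2\log r-\lambda yd$. Since $\log r\leq\lambda$, there is nothing to prove unless $y\leq3/4$ and $R_{n,m}\leq\lambda d/2$. Then, by (\ref{bayes}) and Lemma \ref{capacity}, Lemmas \ref{apriori} and \ref{growth} apply to every finitely supported prior, with the same constants.

Fix $0<\rho_1<\rho'<\rho$, take $T>e$, and put $\Lambda=\frac d2\log T$. Below, $C_2$ and $C_3$ are nonnegative constants which do not depend on $T$, $\Theta_0$ or $\pi$. With $U=1+\sup_\Theta|u|$, formula (\ref{delta}) defines a continuous pseudometric on $\Theta$. Choose $\epsilon>0$ with
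\[
\epsilon\leq\rho'-\rho_1,\qquad4e^{U^2T}\epsilon\leq T^{-1/2},
\]
and a finite set $\Theta_0$ such that every point of $\Theta$ is at $\delta$-distance less than $\epsilon$ from $\Theta_0$. For a prior $\pi$ charging all of $\Theta_0$, let $\psi^\pi$ be the function $\psi_T$ of Lemma \ref{existence}, with $c=4\sqrt d/\rho$. For any other prior $\mu$ on $\Theta_0$, define
\[
\Phi(\mu,\pi)=I_\mu\big(\theta;\sqrt T\,\psi^\pi(\theta)+Z\big)+\frac{\Lambda}{\rho_1^2}\;\E_\mu|\psi^\pi(\theta)-u(\theta)|^2,
\]
where the subscript means that $\theta\sim\mu$. This function is nonnegative, jointly continuous, and concave in $\mu$.

\smallskip
{\bf (ii) For every $\pi$, we have $\max_\mu\Phi(\mu,\pi)\geq\Lambda-C_2$.} If $|\psi^\pi-u|\geq\rho_1$ at some point of $\Theta_0$, take $\mu$ to be the point mass there. Otherwise, let $\chi_z(\theta)$, $z\in\Theta_0$, be the partition of unity on $\Theta$ proportional to $\{\epsilon-\delta(\theta,z)\}_+$, and set
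\[
v(\theta)=\sum_{z\in\Theta_0}\chi_z(\theta)\,\psi^\pi(z).
\]
Then $v$ is continuous and $|v-u|\leq\rho_1+\epsilon\leq\rho'$. The points $z$ which contribute to $v(\theta)$ are within $\delta$-distance $2\epsilon$ of each other. By Lemma \ref{existence}, $v(\theta)$ is therefore within $T^{-1/2}$ of $\psi^\pi(\Theta_0)$.

Take a maximal $T^{-1/2}$-separated subset of $\psi^\pi(\Theta_0)$, with $k$ points say. The balls of radius $2T^{-1/2}$ around these points cover $v(\Theta)$, so that $k\geq c_02^{-d}T^{d/2}$ by Lemma \ref{dimension}(b). Let $\mu$ be uniform on one preimage of each of the $k$ points. Under $\mu$, the density of $\sqrt T\psi^\pi(\theta)+Z$ is an average of $k$ standard normal densities with $1$-separated centres. It is thus at most $C(D)/k$, where $C(D)$ depends only on $D$. Its entropy is at least $\log\{k/C(D)\}$, and subtracting the entropy of $Z$ proves (ii).

\smallskip
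{\bf (iii) The fixed point.} Let $\eta=1/\log T$, and let $\mathcal P$ be the compact convex set of priors giving mass at least $\eta/\#\Theta_0$ to each point of $\Theta_0$. Mix the prior $\mu$ of (ii) with the uniform prior, with weights $1-\eta$ and $\eta$. By concavity and nonnegativity,
\[
\max_{\mu\in\mathcal P}\Phi(\mu,\pi)\geq(1-\eta)(\Lambda-C_2)\geq\Lambda-C_3,\qquad\pi\in\mathcal P .
\]
The correspondence $\pi\mapsto\arg\max_{\mu\in\mathcal P}\Phi(\mu,\pi)$ has a closed graph and nonempty convex values. By Kakutani's theorem, there is a $\pi\in\mathcal P$ with $\Phi(\pi,\pi)\geq\Lambda-C_3$.

For this prior, Lemma \ref{apriori} bounds the second term of $\Phi(\pi,\pi)$, and we get
\[
I_\pi\big(\theta;\sqrt T\,\psi^\pi(\theta)+Z\big)\geq\Big(1-\frac{y\rho^2}{\rho_1^2}\Big)\frac d2\log T-C_3 .
\]
Lemma \ref{growth} and (\ref{bayes}) now yield
\[
R_{n,m}+\frac{\lambda yd}2\geq\Big(1-\frac{y\rho^2}{\rho_1^2}\Big)\frac d2\log r-\frac{C_3\log r}{\log T}-\frac{C_1}{\sqrt{\log T}} .
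\]
Let $T\to\infty$, then $\rho_1\to\rho$, and use $\log r\leq\lambda$ once more. \qed

\subsection{Unbounded parameter spaces}

The remainder disappears when the estimation error stays bounded in probability over $\R^d$. It is enough that this hold one coordinate at a time.

\begin{corollary}\label{unbounded}
Consider a continuous model with $\Theta=\R^d$. Suppose there are estimators $\hat\theta_j(X)$ such that, for each $j\leq d$ and $L>0$, the laws of $\hat\theta_j-\theta_j$ are tight as $\theta$ ranges over $\{\theta:|\theta_i|\leq L\hbox{ for all }i<j\}$. Then
\[
R_{n,m}\geq\frac d2\log\Big(1+\frac mn\Big).
\]
In particular, this holds if $\hat\theta-\theta$ is tight over $\R^d$. Equality holds for the model $N_d(\theta,\Sigma)$ with $\Sigma$ known.
\end{corollary}
\pf Given $\sigma>0$, choose $L_1,\ldots,L_d$ in turn so that
\[
\E_\theta\min\{4,\,|\hat\theta_j-\theta_j|^2/L_j^2\}\leq\sigma^2/d\quad\hbox{whenever }|\theta_i|\leq L_i\hbox{ for all }i<j .
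\]
Restrict $\theta$ to $\prod_j[-L_j,L_j]$, let $u_j=\theta_j/L_j$, and let $\hat u_j$ be $\hat\theta_j/L_j$ truncated to $[-1,1]$. Apply Theorem \ref{main} with $\rho=1/2$ and Lemma \ref{dimension}(a), and let $\sigma\to0$. In the normal model, the uniform prior predictive density has constant risk $\frac d2\log(1+\frac mn)$ \cite{lb}. \qed

\subsection{Compact and restricted parameter spaces}

For a fixed compact model, the error $\sigma$ tends to zero with $n$, and the relevant quantity becomes the covering dimension.

\begin{corollary}\label{covering}
Consider a continuous, identifiable model whose parameter space is compact and has covering dimension at least $d\geq1$. Then there is a constant $C$ such that $R_{n,1}\geq d/(2n)-Cn^{-3/2}$ for all $n$.
\end{corollary}
\pf Let $A_1,A_2,\ldots$ enumerate the sets $\{p(\cdot|\theta)>p(\cdot|\theta')\}$, for $\theta,\theta'$ in a countable dense subset of $\Theta$. By continuity and identifiability, $u(\theta)=(2^{-j}\,\mathbb P_\theta(X_1\in A_j))_{j\geq1}$ is a continuous injection into $\ell^2$, hence an embedding. Empirical frequencies estimate it with $\sigma^2=1/n$.

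A map within $\rho$ of $u$ has fibres of diameter at most $2\rho$ in the metric induced by $u$. A compact metric space which maps continuously, with arbitrarily small fibres, into polyhedra of dimension at most $d-1$ has dimension at most $d-1$ \cite{engelking}. Therefore $\dim_\rho(u)\geq d$ for some $\rho>0$ which is free of $n$, and Theorem \ref{main} applies. \qed

\smallskip
Letting the future sample become small relative to the observed one gives a counterpart for the point estimation of a restricted normal mean. The restriction need not be convex or smooth.

\begin{corollary}\label{normal}
Let $S\subset\R^D$ be compact, with inclusion map $\iota$. Let $\mathcal R$ be the minimax risk under squared error loss for estimating $\theta\in S$ from one $N_D(\theta,I_D)$ observation. Then, for all $\rho>0$,
\[
\mathcal R\geq\big(1-48\sqrt{\mathcal R}/\rho\big)\dim_\rho(\iota).
\]
\end{corollary}
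\pf Take $X_i\sim N_D(\theta,nI_D)$, so that $\bar X\sim N_D(\theta,I_D)$, and let $\hat\theta(\bar X)$ have risk at most $\sigma^2$, where $\sigma^2>\mathcal R$. The plug-in density $N_D(\hat\theta,nI_D)$ shows that $R_{n,1}\leq\sigma^2/(2n)$. Multiply (\ref{bound}) by $2n$, and let $n\to\infty$ and $\sigma^2\to\mathcal R$. \qed

\smallskip
In particular, if a normal mean is restricted to the graph $\{(x,g(x)):x\in\R^d\}$ of any continuous function $g$, the minimax quadratic risk is at least $d$, its value for a linear subspace. Indeed, projecting on $x$ and using Lemma \ref{dimension}(a) shows that $\dim_\rho\geq d$ on the part of the graph above a large cube.

\section{Illustrations}

\begin{example}(Mean and mean-variance mixtures of normal distributions)
\begin{enumerate}
\item[{\bf (A)}] Let each observation be distributed as
\[
\theta+V\,a(\theta)+\sqrt{V'}\;\Sigma(\theta)^{1/2}Z,\qquad\theta\in\R^d,
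\]
where $Z\sim N_d(0,I_d)$ is independent of the mixing pair $(V,V')$, whose law on $\R\times(0,\infty)$ is arbitrary. Suppose that $a$ and $\Sigma$ are bounded and continuous, with $\Sigma(\theta)$ positive definite. The MMN family of \cite{bm} corresponds to $V'=1$ with $a$ and $\Sigma$ constant, and mean-variance mixtures to $V'=V$. The model is continuous by dominated convergence, and $X_1-\theta$ is tight. By Corollary \ref{unbounded}, $R_{n,m}\geq\frac d2\log(1+\frac mn)$ for all $n$ and $m$. No choice of the mixing law, and no way of letting the shape carry information about the location, brings the minimax risk below the normal value.

\item[{\bf (B)}] Let each observation be distributed as $\xi+A\varepsilon$ in $\R^k$. Here $\varepsilon$ has an arbitrary Lebesgue density, $\xi$ is unknown, and $A$ is an unknown lower triangular matrix with positive diagonal. For $n\geq k+1$, we claim that
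\begin{equation}\label{affine}
R_{n,m}\geq\frac{k(k+3)}4\log\Big(1+\frac mn\Big).
\end{equation}
Reparametrize by writing the coordinates of an observation as
\[
x_j=b_{j0}+\sum_{i<j}b_{ji}x_i+e^{\gamma_j}\varepsilon_j,
\]
and order the $k(k+3)/2$ real parameters as $\gamma_1,b_1,\gamma_2,b_2,\ldots$, where $b_j=(b_{j0},\ldots,b_{j,j-1})$. Regress $x_j$ on $(1,x_1,\ldots,x_{j-1})$ by least squares. Almost surely, the design has full rank and the residual is not zero. The logarithm of the residual norm is $\gamma_j$ plus a variable whose law is free of the parameters. For fixed errors, $\hat b_j-b_j$ is a continuous function of the parameters which precede $b_j$, and of these only. It is therefore tight when they are bounded, and Corollary \ref{unbounded} gives (\ref{affine}).

Taking $\varepsilon$ to be MMN distributed, we see that (\ref{affine}) holds for every MMN model with unknown location, covariance and perturbation vector.
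\end{enumerate}
\end{example}

\begin{remark}
Three simple models, all with $n=m=1$, show the role of the assumptions.
\begin{enumerate}
\item[{\bf (i)}] Continuity is needed. For $X_i=\lfloor\theta\rfloor$, the estimation error is bounded and the minimax risk is zero.
\item[{\bf (ii)}] The uniform prior does not give the bound. Let $X_i=\lfloor\theta+\epsilon U_i\rfloor$, with $U_i$ uniform on $(0,1)$. Corollary \ref{unbounded} applies for every $\epsilon>0$. Yet the predictive density with masses $\epsilon,1-2\epsilon,\epsilon$ at $X-1,X,X+1$ has a risk whose average over a period tends to zero with $\epsilon$.
\item[{\bf (iii)}] A remainder is needed. In the Bernoulli model, predicting $Y=X$ with probability $4/5$ has maximum risk $\log\frac54<\frac12\log2$.
\end{enumerate}
\end{remark}

We conclude with multinomial models built from partitions of unity. Here a good predictive density is obvious, and Theorem \ref{main} becomes a statement about topology. Lebesgue's covering theorem gives $d+1$ in place of $2^{d/2}$ in part {\bf (a)} below. For part {\bf (b)}, recall that a manifold is aspherical if its universal cover is contractible. A finitely generated group embeds coarsely in a Hilbert space if it has a Lipschitz map into that space under which the distance between two images tends to infinity, uniformly, with the word distance. Amenable, hyperbolic and linear groups have this property \cite{ny}.

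\begin{corollary}\label{topology}
\begin{enumerate}
\item[{\bf (a)}] In every open cover of $\R^d$ by sets of uniformly bounded diameter, some member meets at least $2^{d/2}$ members, itself included.
\item[{\bf (b)}] Every triangulation of the $d$-torus has a vertex with at least $2^{d/2}-1$ neighbours, and hence has at least $2^{d/2}$ vertices. The same holds for every closed aspherical $d$-manifold whose fundamental group embeds coarsely in a Hilbert space.
\end{enumerate}
\end{corollary}
\pf {\bf (a)} Suppose that the members have diameter at most $\sigma$ and that each meets at most $\Delta$ members. On $\Theta=[-2\rho,2\rho]^d$, take a partition of unity $(\chi_i)$ subordinate to a finite subcover $(O_i)$, and consider the model $p(i|\theta)=\chi_i(\theta)$ with $n=m=1$. A fixed point of $O_X$ estimates $\theta$ with error at most $\sigma$. The uniform distribution on the indices of the sets which meet $O_X$ has KL loss at most $\log\Delta$. By Theorem \ref{main} and Lemma \ref{dimension}(a),
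\begin{equation}\label{degree}
\log\Delta\geq\frac d2\log2-\frac{48\,d\,\sigma}\rho ,
\end{equation}
and we let $\rho\to\infty$.

{\bf (b)} Lift the triangulation to the universal cover $\mathcal M$, which preserves the vertex degrees. For the torus, apply (a) to the open stars of the vertices.

In general, give $\mathcal M$ its simplicial path metric. Take a coarse embedding of the vertices in a Hilbert space, and extend it affinely to a map $u$ on $\mathcal M$. On a finite subcomplex $\Theta$, let $p(\cdot|\theta)$ be the barycentric coordinates of $\theta$. The error of the estimator $u(X)$ is bounded by a constant $\sigma$ which is free of $\Theta$. As in (a), we obtain (\ref{degree}), with $\Delta-1$ the largest degree, provided that $\dim_\rho(u|_\Theta)\geq d$ for some $\Theta$.

This last fact follows from a standard argument of Gromov \cite{gromov}. Suppose that $u|_\Theta$ is within $\rho$ of a map into a polyhedron of dimension at most $d-1$. Pull back the open stars of a fine subdivision. Since $u$ is a coarse embedding, this gives an open cover of $\Theta$, of multiplicity at most $d$, by sets whose diameters are bounded independently of $\Theta$.

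Because $\mathcal M$ is contractible with compact quotient, each ball contracts inside a concentric ball whose radius depends only on that of the first. Working one skeleton at a time, we can therefore map the nerve of the cover into the $(d-1)$-skeleton of $\mathcal M$, and then connect the composite map $\Theta\to\mathcal M$ to the inclusion by a homotopy. The tracks of this homotopy have diameter at most some $b$ which is free of $\Theta$.

Now let $z$ be an interior point of a $d$-simplex, and let $\Theta$ contain the ball of radius $b+1$ around $z$. The homotopy keeps the frontier of $\Theta$ away from $z$, so it preserves the degree modulo $2$ at $z$. That degree is $1$ for the inclusion and $0$ for the composite map, a contradiction. \qed

\smallskip
Together with \cite{kl}, this shows that the least number of vertices of a triangulated $d$-torus lies between $2^{d/2}$ and $2^{d+1}-1$. By contrast, real projective spaces have triangulations with a subexponential number of vertices \cite{aak}.

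\section*{Concluding remarks}

We have shown that the cost $\frac12\log(1+\frac mn)$ per parameter, which is exact for normal location models, is a lower bound at every sample size for continuous models, up to an explicit remainder. The parameters to be counted are the topological dimensions which persist at scales much larger than the estimation error.

Some questions are left open. The leading term of (\ref{bound}) cannot be increased, but we do not claim that the remainder is optimal, and we expect its true order to be $\sigma^2/\rho^2$. The prior comes from a fixed point theorem and is not explicit. We have not characterized the models which attain equality in Corollary \ref{unbounded}. Finally, Corollary \ref{topology} settles the exponential order of the vertex number of the torus, but not its conjectured exact value.

\section*{Appendix}

{\bf Proof of Lemma \ref{existence}.} For a given signal, let $\Gamma_t$ be the positive semidefinite matrix with entries $\Gamma_t(\theta,\theta')=\int_0^t\varphi_v(\theta)^\top\varphi_v(\theta')\,dv$. By the Cameron-Martin formula, $K_t=K(\pi,\Gamma_t)$, where
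\[
K(\pi,\Gamma)(\theta,\theta')=\E\,\frac{\pi(\theta')\,p_n(X|\theta')\exp\{\zeta_{\theta'}+\Gamma(\theta,\theta')-\frac12\Gamma(\theta',\theta')\}}{\sum_z\pi(z)\,p_n(X|z)\exp\{\zeta_z+\Gamma(\theta,z)-\frac12\Gamma(z,z)\}}\,,
\]
with $X\sim p_n(\cdot|\theta)$ and $\zeta\sim N(0,\Gamma)$ independent. The denominator is almost surely positive, so $K$ is continuous in $\pi$. As a function of the exponents, the ratio has first and second derivatives bounded uniformly in $\pi$ and $X$. Differentiate along a segment of covariance matrices, using the formula $\frac{d}{dx}\E g(\zeta)=\frac12\sum_{z,z'}\frac{d}{dx}\Gamma(z,z')\,\E\,\partial_z\partial_{z'}g(\zeta)$. This shows that $K$ is Lipschitz in $\Gamma$, uniformly in $\pi$. We extend $K$ to all symmetric matrices by projecting on the positive semidefinite cone.

Since $K$ is a stochastic matrix, so is $\{\mathrm{Id}+x(\mathrm{Id}-K)\}^{-1}$ for every $x\geq0$. In the variable $\tau=\sqrt t$, and with $L=\mathrm{Id}-K(\pi,\Gamma)$, consider the system
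\[
\frac{d\psi}{d\tau}=-\frac2c\,L\varphi,\qquad
\frac{d\Gamma(\theta,\theta')}{d\tau}=2\tau\,\varphi(\theta)^\top\varphi(\theta'),\qquad
\varphi=\Big(\mathrm{Id}+\frac\tau cL\Big)^{-1}\psi,
\]
started at $(\psi,\Gamma)=(u,0)$. Its right-hand side is continuous, and locally Lipschitz in $(\psi,\Gamma)$ uniformly in $\pi$. It therefore has a unique maximal solution, which depends continuously on $\pi$. Along this solution, $\Gamma$ is the Gram matrix of the signal $\varphi$, and $\frac d{dt}(t\psi_t)=\psi_t-\kappa_t^{-1}L_t\varphi_t=\varphi_t$. Thus $\psi_t$ is the running average, and (\ref{flow}) holds. Both $\psi$ and $L$ are locally Lipschitz in $\tau$, hence absolutely continuous in $t$.

We may rewrite (\ref{flow}) as
\begin{equation}\label{convex}
\varphi_t=\frac{\kappa_t\psi_t+K_t\varphi_t}{1+\kappa_t},\qquad
\psi_t'=\frac{K_t\varphi_t-\psi_t}{t(1+\kappa_t)} .
\end{equation}
Solving the second equation shows that $\psi_t$ is a convex combination of $u$, which has the positive weight $(1+\sqrt t/c)^{-2}$, and of the functions $K_v\varphi_v$, $v\leq t$. Since $\max|K_v\varphi_v|\leq\max|\varphi_v|\leq\max|\psi_v|$, it follows that $|\psi_t|\leq U$ and $|\varphi_t|\leq U$ everywhere. Hence the solution exists for all $t$.

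Finally, fix $\theta$ and $\theta'$. Write $\delta=\delta(\theta,\theta')$ and $\omega(t)^2=\int_0^t|\varphi_v(\theta)-\varphi_v(\theta')|^2dv$. By Pinsker's inequality, the laws of $G^1[0,t]$ under $\theta$ and $\theta'$ are at $L^1$ distance at most $\omega(t)$. As the posterior mean of $\varphi_t$ is bounded by $U$,
\[
|K_t\varphi_t(\theta)-K_t\varphi_t(\theta')|\leq\delta+U\omega(t).
\]
By (\ref{convex}) and the convex combination above, the same bound holds for $|\psi_t(\theta)-\psi_t(\theta')|$ and for $|\varphi_t(\theta)-\varphi_t(\theta')|$. Therefore $(\omega^2)'\leq2\delta^2+2U^2\omega^2$, and Gronwall's lemma gives $U\omega(T)\leq\delta e^{U^2T}$. We conclude that $|\psi_T(\theta)-\psi_T(\theta')|\leq2e^{U^2T}\delta$. \qed

\end{document}
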